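# Rényi's Pseudodistance Canonical Analysis of Several Normal Vectors: Approximation Procedures and Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** For two jointly normal vectors, canonical analysis based on Rényi's pseudodistances (RP) reduces to an eigenvalue problem. We study how much of this tractability remains for $k$ jointly normal vectors of dimension at most $p$ with known covariance matrix. Let $L=\ln(e/\gamma_{\min})$, where $\gamma_{\min}$ is the least eigenvalue of the standardized covariance matrix. For every fixed tuning parameter $\tau\ge0$, an eigenvector approximates the maximal RP within a factor $k$, and we give a randomized procedure with expected approximation factor $O(pL)$. Conversely, for every $\varepsilon>0$, approximation within $(k+L)^{1-\varepsilon}$ is NP-hard, even for bivariate vectors. Approximation within $p^{1-\varepsilon}$ is NP-hard for arbitrarily large constants $p$, even if all eigenvalues lie in $[1/2,3/2]$. At $\tau=0$, these results concern the classical generalized variance criterion on the logarithmic scale.

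**Keywords:** multiple-set canonical analysis; Rényi's pseudodistances; generalized variance; hardness of approximation; rank condensers

## 1. Introduction

Canonical Correlation Analysis (CCA), introduced by Hotelling [1], summarizes the association between two random vectors through one linear combination of each. To detect non-linear association, Yin [2] replaced the correlation by the Kullback–Leibler divergence between the joint density and the product of its marginals. Jaenada, Miranda, Pardo and Zografos [3] used instead the RP with tuning parameter $\tau$, and called the resulting method RPCCA. They proved that RPCCA and CCA coincide under normality ([3], Proposition 2), so that the global maximum is then given by an eigenvalue problem. In their conclusions, they proposed extending RPCCA to $k$ random vectors, as Iaci et al. [4] had done for the Kullback–Leibler divergence.

Canonical analysis of several sets has a long history. Steel [5] proposed minimizing the determinant of the correlation matrix of the canonical variables, called the generalized variance. Under normality, this is the case $\tau=0$ of the above extension (see, e.g., [6]). Kettenring [7] compared five criteria. Two of them, MAXVAR and MINVAR, are eigenvalue problems. The other three are the sum of correlations, the sum of squared correlations and the generalized variance, and they are usually handled by iterative methods [7,8]. Rupnik et al. [9] showed that maximizing the sum of correlations is NP-hard and studied its semidefinite relaxation. We are not aware of earlier approximation thresholds for the generalized variance or for any RP criterion.

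To see what changes with many sets, suppose that $X_1,\dots,X_k$ satisfy several almost exact relations $\sum_i y_i^TX_i\approx0$. Any one of them becomes a relation among the canonical variables $a_i^TX_i$ if we take $a_i=y_i$. Two relations $y$ and $y'$, however, can be displayed together only if $y_i$ and $y_i'$ are parallel for every $i$. Each displayed relation makes a large contribution to the RP, so the method must look for a large compatible family of relations.

The main purpose of this paper is to show that essentially nothing better than displaying one relation can be guaranteed in polynomial time. Consider $k$ jointly normal vectors of dimension at most $p$, let $L$ be as in the abstract, and fix $\tau\ge0$ and $\varepsilon>0$. The better of MAXVAR and MINVAR attains a fraction $1/k$ of the maximal RP. We prove that approximation within a factor $(k+L)^{1-\varepsilon}$ is NP-hard, already for $p=2$.

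The covariance matrices in that proof are nearly singular, and this cannot be avoided: we give a randomized procedure with expected factor $O(pL)$. The dependence on $p$ is also nearly optimal, since the factor $p^{1-\varepsilon}$ is NP-hard to achieve for arbitrarily large constants $p$, even with $L<2$. In both lower bounds, $k$ is part of the input.

Several tools are borrowed. Our procedure contains the locally greedy step of Fisher, Nemhauser and Wolsey [10]. The first lower bound uses a rank condenser, an idea going back to Gabizon and Raz [11], built from Wronskians as in Guruswami and Kopparty [12]. We iterate it to obtain numerical stability. The second lower bound rests on the theorem of Minzer and Zheng [13] on two-prover games.

Section 2 defines the problem and computes the RP under normality. Section 3 presents the approximation procedures. The lower bounds are proved in Sections 4 and 5, and Section 6 contains the conclusions.

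## 2. Rényi's Pseudodistance Canonical Analysis for Several Sets

Let $X_1,\dots,X_k$ be jointly normal vectors of dimensions $p_i\le p$, with positive definite covariance matrix $\Sigma$. Given non-zero vectors $a=(a_1,\dots,a_k)$, let $f$ be the joint density of the variables $U_i=a_i^TX_i$, let $g$ be the product of their marginal densities, and let $R$ be their correlation matrix. For $\tau>0$, the criterion proposed in [3] is
$$
d_\tau(a)=\frac1{\tau+1}\ln\int g^{\tau+1}-\frac1\tau\ln\int g^\tau f+\frac1{\tau(\tau+1)}\ln\int f^{\tau+1},
$$
and $d_0(a)=\int f\ln(f/g)$. We write $d_\tau^*=\max_a d_\tau(a)$.

Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are listed in decreasing order. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The standard eigenvalue inequalities that we use can be found in [14].

**Proposition 1.** *For every $\tau\ge0$, we have $d_\tau(a)=\sum_{j=1}^k\varphi_\tau(\lambda_j(R))$, where*
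$$
\varphi_\tau(\lambda)=\frac1{2\tau}\ln\frac{1+\tau\lambda}{1+\tau}-\frac{\ln\lambda}{2(1+\tau)}\quad(\tau>0),\qquad \varphi_0(\lambda)=\frac{\lambda-1-\ln\lambda}2 .
$$

**Proof.** Let $\tau>0$. The three coefficients in the definition of $d_\tau$ add up to zero, so a factor common to the three integrals cancels. In particular, we may assume that each $U_i$ is standard normal. Up to the common factor $(2\pi)^{-k\tau/2}$, the integrals are then
$$
(1+\tau)^{-k/2},\qquad \det(I+\tau R)^{-1/2},\qquad (1+\tau)^{-k/2}(\det R)^{-\tau/2},
$$
and the formula follows. For $\tau=0$, use $d_0(a)=-\frac12\ln\det R$ and $\operatorname{tr}R=k$. □

From now on, $\tau$ is fixed and $\varphi=\varphi_\tau$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\tau$ and may change from line to line. We have
$$
\varphi(1)=0,\qquad \varphi'(\lambda)=\frac{\lambda-1}{2(1+\tau)\lambda(1+\tau\lambda)} .
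$$
Thus, $\varphi$ decreases on $(0,1]$, increases on $[1,\infty)$, and is at most $\varphi_0$. It is comparable to $\ln(1/\lambda)$ on $(0,1/2]$ and to $(\lambda-1)^2$ on $[1/2,2]$, and it is at least $c\ln\lambda$ on $[2,\infty)$.

Put $\psi(\lambda)=\frac{\lambda-1}2-\ln\frac{1+\lambda}2$ for $\lambda\ge0$. This function also decreases to zero at $\lambda=1$ and then increases. Comparing on the three intervals, we obtain
$$
\varphi(\lambda)\ge c\ln\bigl(1+(\lambda-1)^2\bigr)\qquad(\lambda>0),\tag{1}
$$
$$
\varphi(\lambda)\le C\ln(e/\delta)\,\psi(\lambda)\qquad(0<\delta\le1,\ \lambda\ge\delta).\tag{2}
$$
We also have
$$
\varphi(t\lambda)\le4t\,\varphi(\lambda)\qquad(\lambda\ge4,\ t\ge1).\tag{3}
$$
Indeed, with $A=[2(1+\tau)(1+\tau\lambda)]^{-1}$, the derivative $\varphi'$ is at least $A/2$ on $[\lambda/2,\lambda]$ and at most $A$ on $[\lambda,\infty)$.

Let $D$ be the block diagonal part of $\Sigma$. The standardized covariance matrix is $\Gamma=D^{-1/2}\Sigma D^{-1/2}$. We denote its eigenvalues by $\gamma_1\ge\gamma_2\ge\dots\ge\gamma_{\min}$ and put
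$$
L=\ln(e/\gamma_{\min})\ge1 .
$$
In standardized coordinates, we may take the $a_i$ to be unit vectors. Then $R=W^T\Gamma W$, where $W=\operatorname{diag}(a_1,\dots,a_k)$ has orthonormal columns. By interlacing,
$$
\gamma_{\min}\le\lambda_j(R)\le\gamma_j .\tag{4}
$$

The input of the computational problem is a rational matrix $\Sigma$ with its division into sets. A procedure has *approximation factor* $\rho$ if it returns $a$ with $d_\tau(a)\ge d^*_\tau/\rho$; for a randomized procedure, this is required in expectation. We say that approximation within $\rho$ is *NP-hard* if there is a polynomial-time reduction from an NP-complete problem that produces $\Sigma$ and a threshold $\theta>0$, with $d^*_\tau\le\theta$ on negative instances and $d^*_\tau>\rho\theta$ on positive ones.

## 3. Approximation Procedures

In this section, we work in standardized coordinates. The first guarantee comes directly from the two eigenvalue criteria of [7].

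**Proposition 2.** *The better of the MAXVAR and MINVAR solutions has approximation factor $k$.*

**Proof.** These solutions take an eigenvector $y=(y_1,\dots,y_k)$ of $\Gamma$ for $\gamma_1$ or for $\gamma_{\min}$, and choose each $a_i$ so that $y_i$ is a multiple of it. Then $y$ lies in the range of $W$, so $R$ has the same eigenvalue. The better solution therefore has value at least $\max\{\varphi(\gamma_1),\varphi(\gamma_{\min})\}$. By (4), this is at least $d^*_\tau/k$. □

We now describe a procedure whose factor does not depend on $k$. Write $\Gamma^{1/2}=(F_1,\dots,F_k)$ in blocks of columns, so that
$$
F_i^TF_i=I,\qquad \sum_iF_iF_i^T=\Gamma .
$$
Then $R$ is the Gram matrix of the unit vectors $F_ia_i$. Let $m$ be the number of eigenvalues of $\Gamma$ greater than $16p$, and let $\Pi$ be the orthogonal projection onto the span of their eigenvectors. We compute two candidates.

**Candidate A.** For each $i$, choose the unit vector $a_i$ that maximizes $|\Pi F_ia_i|$.

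**Candidate B.**

1. Put each index in a set $J$ independently with probability $1/2$.
2. For each $j\in J$, independently draw $\ell$ uniformly from $\{1,\dots,p\}$. If $\ell\le p_j$, let $a_j$ be the $\ell$-th coordinate vector and call the column $F_ja_j$ *selected*. Otherwise, choose $a_j$ arbitrarily. Let $G$ be the matrix of selected columns.
3. Start with $M=I$. For each $i\notin J$ in turn, choose the unit vector $a_i$ for which $x_i=G^TF_ia_i$ maximizes $x_i^TM^{-1}x_i$, and replace $M$ by $M+x_ix_i^T$.

Every maximization here is an eigenvalue problem.

**Proposition 3.** *For every $\tau\ge0$, the better of Candidates A and B has expected approximation factor at most $CpL$, where $C$ depends only on $\tau$.*

**Proof.** Let $V$ be the expected value of the better candidate. We use two elementary facts. First, if $Z$ is a sum of independent positive semidefinite matrices of norm at most $\beta$, then expanding the square gives
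$$
E Z^2\preceq(EZ)^2+\beta\,EZ .\tag{5}
$$
Second, let $N(B)=\sum_j\min\{1,\sigma_j(B)^2\}$. By Weyl's inequalities, a perturbation of rank at most $m$ changes $N(B)$ by at most $m$. Note that (1) gives $d_\tau(a)\ge cN(R-I)$.

*Step 1: an upper bound for the optimum.* Let $v_i=F_ia_i^*$ correspond to an optimal solution, with Gram matrix $R^*$. Put $\tilde v_i=(I-\Pi)v_i$, and let $\tilde R$ be the Gram matrix of these vectors. For $S\succeq0$, let $H(S)=S(I+S)^{-1}$; this map preserves the semidefinite order. Define
$$
\omega_j=|\Pi v_j|^2,\qquad S_{<j}=\sum_{i<j}\tilde v_i\tilde v_i^T,\qquad \rho_j=\tilde v_j^TH(S_{<j})\tilde v_j .
$$
Then $\omega_j+\rho_j\le1$ and $\operatorname{tr}\tilde R=k-\sum_j\omega_j$. The determinant formula for rank-one updates gives
$$
\det(I+\tilde R)=\prod_j\bigl(1+\tilde v_j^T(I+S_{<j})^{-1}\tilde v_j\bigr)=\prod_j(2-\omega_j-\rho_j).
$$
Since $-\ln(1-z)\le z+z^2$ on $[0,1/2]$,
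$$
\sum_j\psi(\lambda_j(\tilde R))=\sum_j\Bigl[-\frac{\omega_j}2-\ln\Bigl(1-\frac{\omega_j+\rho_j}2\Bigr)\Bigr]\le\sum_j(\rho_j+\omega_j^2).
$$

The matrix $R^*-\tilde R$ is positive semidefinite of rank at most $m$. By Weyl's inequalities, (2) and (4), the term $\varphi(\lambda_j(R^*))$ is at most

- $CL\,\psi(\lambda_j(\tilde R))$, if $\lambda_j(R^*)<1$;
- $CL\,\psi(\lambda_{j-m}(\tilde R))$, if $\lambda_j(R^*)\ge1$ and $j>m$;
- $\varphi(\gamma_j)$, if $\lambda_j(R^*)\ge1$ and $j\le m$.

Consequently,
$$
d^*_\tau\le\sum_{j\le m}\varphi(\gamma_j)+CL\sum_j(\omega_j^2+\rho_j).\tag{6}
$$
We now bound each of these sums in terms of $V$.

*Step 2: the large eigenvalues.* In Candidate B, each column of $\Gamma^{1/2}$ is selected with probability $1/(2p)$, so $E\,GG^T=\Gamma/(2p)$. Fix $r\le m$. Let $Q$ have rows $(2p/\gamma_j)^{1/2}e_j^T$, $j\le r$, where the $e_j$ are orthonormal eigenvectors of $\Gamma$ for the $\gamma_j$.

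The matrix $Z=QGG^TQ^T$ has mean $I_r$ and satisfies (5) with $\beta=\|Q\|^2=2p/\gamma_r\le1/8$. Hence $E\operatorname{tr}(Z-I)^2\le r/8$, and the expected number of eigenvalues of $Z$ that are at least $1/2$ is at least $r/2$. The matrix $G^TG$ has at least as many eigenvalues that are at least $\gamma_r/(4p)$. So does the correlation matrix of Candidate B, since it contains $G^TG$ as a principal submatrix.

As $\gamma_r/(4p)>4$ and $\varphi$ increases on $[1,\infty)$, summation by parts gives $V\ge\frac12\sum_{r\le m}\varphi(\gamma_r/(4p))$. Using (3), we conclude that
$$
m\le CV,\qquad \sum_{j\le m}\varphi(\gamma_j)\le CpV .\tag{7}
$$

*Step 3: the terms $\omega_j$.* Let $R_A$ be the correlation matrix of Candidate A, and let $\tilde R_A$ be the Gram matrix of its vectors after multiplication by $I-\Pi$. The $j$-th diagonal entry of $\tilde R_A$ is at most $1-\omega_j$. Jensen's inequality for the convex function $(1-\lambda)_+^2$ gives
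$$
N(\tilde R_A-I)\ge\sum_j\bigl(1-\lambda_j(\tilde R_A)\bigr)_+^2\ge\sum_j\omega_j^2 .
$$
Thus $N(R_A-I)\ge\sum_j\omega_j^2-m$, and (7) yields
$$
\sum_j\omega_j^2\le CV.\tag{8}
$$

*Step 4: the terms $\rho_j$.* In Candidate B, let $B$ be the matrix with rows $z_i^T=v_i^TG$, $i\notin J$. Let $M$ be the final matrix of the greedy step, and let $M_i\preceq M$ be its value just before $i$ is treated. By the greedy choice,
$$
\begin{aligned}
\ln\det(I+B^TB)&\le\ln\det M+\sum_{i\notin J}\ln(1+z_i^TM^{-1}z_i)\\
&\le\ln\det M+\sum_{i\notin J}\ln(1+x_i^TM_i^{-1}x_i)=2\ln\det M .
\end{aligned}
$$
The rows $x_i^T$ form a submatrix of $R-I$, where $R$ is the correlation matrix of Candidate B. By (1), this candidate has value at least $c\ln\det M$. Therefore, $V\ge c\,EN(B)$.

Now put
$$
\tilde G=(I-\Pi)G,\qquad S=\sum_{i\notin J}\tilde v_i\tilde v_i^T,\qquad Z=H(S)^{1/2}\tilde G\tilde G^TH(S)^{1/2}.
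$$
The matrix $\tilde B$ with rows $\tilde v_i^T\tilde G$ differs from $B$ by a matrix of rank at most $m$. Moreover, $\tilde B^T\tilde B=\tilde G^TS\tilde G\succeq\tilde G^TH(S)\tilde G$, and the last matrix has the same non-zero eigenvalues as $Z$. Hence
$$
N(B)\ge\sum_j\min\{1,\lambda_j(Z)\}-m .
$$

Conditionally on $J$, we have $E(Z\mid J)\preceq16I$, because $(I-\Pi)\Gamma(I-\Pi)\preceq16pI$. Then (5) with $\beta=1$ gives $E(\operatorname{tr}Z^2\mid J)\le17E(\operatorname{tr}Z\mid J)$. Since $\min\{1,z\}\ge2z/17-z^2/17^2$ for $z\ge0$, and $F_jF_j^T\succeq v_jv_j^T$, it follows that
$$
E(N(B)\mid J)+m\ge\frac{E(\operatorname{tr}Z\mid J)}{17}\ge\frac1{17p}\sum_{j\in J}\tilde v_j^TH(S)\tilde v_j .
$$

It remains to average over $J$. Given only that $j\in J$, the matrix $S$ has mean $\bar S=\frac12\sum_{i\ne j}\tilde v_i\tilde v_i^T$ and satisfies (5) with $\beta=1$. For all vectors $v,w$, completing the square in an eigenbasis of $S$ shows that
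$$
v^TH(S)v\ge2v^TSw-w^T(S+S^2)w .
$$
Take $v=\tilde v_j$ and $w=(2I+\bar S)^{-1}\tilde v_j$. Then
$$
E\bigl(\tilde v_j^TH(S)\tilde v_j\mid j\in J\bigr)\ge\tilde v_j^T\bar S(2I+\bar S)^{-1}\tilde v_j\ge\tfrac14\tilde v_j^TH(2\bar S)\tilde v_j\ge\tfrac14\rho_j .
$$
Thus $EN(B)+m\ge\sum_j\rho_j/(136p)$, and (7) gives $\sum_j\rho_j\le CpV$. Together with (6)–(8), this proves that $d_\tau^*\le CpLV$. □

**Remark 1.** *As is usual for CCA, we have stated the procedures with exact eigenvectors. Rounding is harmless. The $\gamma_j$ are the roots of the rational polynomial $\det(\Sigma-\gamma D)$, so they can be compared exactly with $16p$. Their non-zero gaps, $\gamma_{\min}$, and $d^*_\tau$ when non-zero are all at least $2^{-\mathrm{poly}}$ in the input length. The proofs use each maximizer only through the value of its quadratic form. Hence polynomially many bits preserve both factors up to a constant.*

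## 4. Lower Bound for Bivariate Sets

We reduce from PARTITION, which is NP-complete [15]: given $w\in\mathbb Z^h$ with positive entries and $h\ge2$, decide whether $w^Ts=0$ for some $s\in\{-1,1\}^h$.

Lemma 1 constructs a space of relations in which two independent relations are compatible exactly when the instance is positive. Lemma 2 allows us to amplify "two against one" into "$t$ against one", while the number of sets grows almost linearly in $t$. Both lemmas must be quantitative, because approximately compatible relations also contribute to the RP.

For two vectors, or two matrices with the Frobenius inner product, let
$$
\mathcal A(Y,Y')=\bigl(\langle Y,Y\rangle\langle Y',Y'\rangle-\langle Y,Y'\rangle^2\bigr)^{1/2}
$$
be the area that they span. Write a matrix $Y\in\mathbb R^{h\times2}$ by its columns as $(u,v)$. Let $\mathcal G$ be the following list of linear maps from $\mathbb R^{h\times2}$ to $\mathbb R^2$: for every $\alpha<\beta$, the four maps
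$$
(u_\alpha,u_\beta),\quad(v_\alpha,v_\beta),\quad(u_\alpha+v_\alpha,\ u_\beta+v_\beta),\quad(u_\alpha+v_\beta,\ u_\beta+v_\alpha),\tag{9}
$$
and, in addition, the map $(w^Tu,w^Tv)$. The list has at most $2h^2$ members.

**Lemma 1.** *(i) If $s\in\{-1,1\}^h$ and $w^Ts=0$, then every map in $\mathcal G$ has rank at most one on the plane $\{sy^T:y\in\mathbb R^2\}$.*

*(ii) If there is no such $s$, then, for an absolute constant $c>0$ and all $Y,Y'\in\mathbb R^{h\times2}$,*
$$
\max_{\Phi\in\mathcal G}\bigl|\det(\Phi(Y),\Phi(Y'))\bigr|\ge c\,h^{-7}|w|^{-4}\mathcal A(Y,Y').
$$

**Proof.** (i) On this plane, the first three maps in (9) take values in the line spanned by $(s_\alpha,s_\beta)$. The fourth has determinant $s_\alpha^2-s_\beta^2=0$, and the additional map vanishes.

(ii) We may assume that $Y$ and $Y'$ are linearly independent. A change of basis of their span multiplies both sides by the same factor, so we take $Y=(u,v)$ and $Y'=(u',v')$ orthonormal. After an orthogonal change of this basis, $u\perp u'$ and $|u|\ge|u'|$. It follows that $v\perp v'$ and $|v|\le|v'|$.

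Let $\eta$ be the maximum in the statement and put $\zeta=\sqrt{h\eta}$. Suppose that $\zeta\le c_0h^{-3}|w|^{-2}$, where $c_0$ is a small absolute constant. All implicit constants below are absolute.

Lagrange's identity and the first two families in (9) give $|u||u'|\le h\eta$ and $|v||v'|\le h\eta$. Therefore,
$$
|u'|,\ |v|\le\zeta,\qquad 1-\zeta^2\le|u|^2,\ |v'|^2\le1 .
$$
The remaining maps then give, for all $\alpha,\beta$,
$$
u_\alpha v'_\beta-u_\beta v'_\alpha=O(\zeta),\qquad u_\alpha v'_\alpha-u_\beta v'_\beta=O(\zeta),\qquad (w^Tu)(w^Tv')=O(|w|^2\zeta).
$$

By the first relation, $\mathcal A(u,v')=O(h\zeta)$. Replacing $Y'$ by $-Y'$ if necessary, we obtain $|u-v'|=O(h\zeta)$. The second relation now gives $u_\alpha^2-u_\beta^2=O(h\zeta)$, and hence $u_\alpha^2=1/h+O(h\zeta)$.

Let $s\in\{-1,1\}^h$ be a vector of signs of $u$. Both $u$ and $v'$ are within $O(h^2\zeta)$ of $s/\sqrt h$, so the third relation yields
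$$
(w^Ts)^2=O(h^3|w|^2\zeta)=O(c_0).
$$
For small $c_0$, this is impossible, because $w^Ts$ is a non-zero integer. Thus $\eta=\zeta^2/h\ge c_0^2h^{-7}|w|^{-4}$. □

**Lemma 2.** *For every integer $b\ge2$, there is $\kappa\in(0,1)$ with the following property. For $t=2b^r$, $r\ge0$, one can construct in time polynomial in $t$ a list $\mathcal E_r$ of $(4b)^r$ integer $t\times2$ matrices, each of norm at most $\kappa^{-r}$, such that*
$$
\max_{E\in\mathcal E_r}\mathcal A(YE,Y'E)\ge\kappa^r\mathcal A(Y,Y')
$$
*for every $h$ and all $Y,Y'\in\mathbb R^{h\times t}$.*

**Proof.** Take $\mathcal E_0=\{I_2\}$. For $r=1$, let $\nu(z)=(1,z,\dots,z^{2b-1})^T$ and let $\mathcal E_1$ consist of the matrices $E_z=(\nu(z),\dot\nu(z))$, $z=1,\dots,4b$, where the dot denotes differentiation.

Let $Y,Y'$ be linearly independent, and suppose that $YE_z$ and $Y'E_z$ are dependent for all these $z$. Consider the vector polynomials $f=Y\nu$ and $g=Y'\nu$. The polynomials
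$$
f_\alpha\dot g_\alpha-\dot f_\alpha g_\alpha,\qquad f_\alpha g_\beta-f_\beta g_\alpha
$$
have degree less than $4b$ and vanish at $4b$ points, so they are zero. Choose $\alpha$ with $f_\alpha\ne0$. The first identity gives $g_\alpha=\xi f_\alpha$ for a constant $\xi$, and the second then gives $g=\xi f$. Hence $Y'=\xi Y$, a contradiction.

The ratio $\max_z\mathcal A(YE_z,Y'E_z)/\mathcal A(Y,Y')$ is therefore a positive continuous function of the plane spanned by $Y$ and $Y'$. It depends only on the inner products among the $4b$ columns of $Y$ and $Y'$, so we may assume that $h=4b$. By compactness, it is bounded below by some $\kappa>0$ depending only on $b$. We decrease $\kappa$ so that also $\kappa<1$ and $\|E_z\|\le1/\kappa$ for all $z$.

For $r\ge2$, let
$$
\mathcal E_r=\bigl\{(I_{b^{r-1}}\otimes E_z)E:\ 1\le z\le4b,\ E\in\mathcal E_{r-1}\bigr\}.
$$
Cut $Y$ and $Y'$ into blocks of $2b$ columns and stack the blocks vertically; this preserves areas. By the case $r=1$, right multiplication by some $I_{b^{r-1}}\otimes E_z$ retains at least a fraction $\kappa$ of the area. The result follows by induction. □

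We can now show that neither Proposition 2 nor the dependence on $L$ in Proposition 3 can be substantially improved.

**Proposition 4.** *Fix $\tau\ge0$ and $0<\varepsilon<1$. It is NP-hard to approximate $d^*_\tau$ within $(k+L)^{1-\varepsilon}$, even when all $k$ vectors are bivariate.*

**Proof.** In this proof, constants may also depend on $\varepsilon$. Let $w$ be an instance of PARTITION of bit length $n$, so that $h\le n$ and $|w|\le e^{Cn}$. We may assume that $n$ is large. Fix $b$ with $b^{\varepsilon/2}\ge4$, let $r$ be the least integer with $b^r\ge n^{6/\varepsilon}$, and put $t=2b^r$. Then $r=O(\ln n)$ and $t$ is polynomial in $n$.

*The covariance matrix.* List the maps
$$
Y\mapsto\Phi(YE),\qquad \Phi\in\mathcal G,\ E\in\mathcal E_r,
$$
from $\mathbb R^{h\times t}$ to $\mathbb R^2$, writing each of them twice. Call them $T_1,\dots,T_k$, and let $T=(T_1,\dots,T_k)$ be the resulting map into $\mathbb R^{2k}$. We have $k\le4h^2(4b)^r$, and so
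$$
kn\le4n^3t^{1+\varepsilon/2}\le4t^{1+\varepsilon},\qquad \|T\|\le e^{Cn}.\tag{10}
$$

The map $T$ is injective. Indeed, if $T(Y)=0$, the first two families in (9) give $YE=0$ for every $E$. By Lemma 2, $\mathcal A(Y,Y')=0$ for every $Y'$, so $Y=0$.

Let $P=T(T^TT)^{-1}T^T$ be the orthogonal projection onto the range of $T$, and define
$$
\Sigma=I-(1-\delta)P,\qquad\delta=2^{-kn}.
$$
This rational matrix is computable in polynomial time, and its eigenvalues are $\delta$ and $1$.

Because each map was written twice, every $y=(y_1,\dots,y_k)$ in the range of $T$ satisfies $|y_i|^2\le|y|^2/2$. The diagonal blocks of $P$ therefore have norm at most $1/2$, and $\frac12I\preceq D\preceq I$. In particular, $\gamma_{\min}\ge\delta$, and (10) gives
$$
k+L\le k+1+kn\le Ct^{1+\varepsilon}.\tag{11}
$$

We now use the original coordinates. Take Euclidean unit vectors $a_i\in\mathbb R^2$ and put $W=\operatorname{diag}(a_1,\dots,a_k)$. Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $W^T\Sigma W$; they lie in $[\delta,1]$. The matrix $R$ is obtained by normalizing the diagonal of $W^T\Sigma W$, whose entries lie in $[1/2,1]$. By the min–max principle,
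$$
\mu_j\le\lambda_j(R)\le2\mu_j .\tag{12}
$$

*Positive instances.* Let $s\in\{-1,1\}^h$ satisfy $w^Ts=0$, and consider the $t$-dimensional space $\mathcal S=\{sy^T:y\in\mathbb R^t\}$. By Lemma 1(i), each $T_i(\mathcal S)$ is contained in a line. Let $a_i$ span that line. Then $T(\mathcal S)$ is a $t$-dimensional subspace of the range of $W$ on which $\Sigma$ acts as $\delta I$. Hence $t$ of the $\mu_j$ equal $\delta$, and
$$
d^*_\tau\ge t\,\varphi(2\delta)\ge c\,tkn .\tag{13}
$$

*Negative instances.* We claim that $\mu=\mu_{k-1}\ge e^{-Cn}$ for every choice of $a$. We may suppose that $\mu\le1/2$. There are orthonormal vectors $y,y'$ in the range of $W$ such that $z^T\Sigma z\le\mu|z|^2$ for all $z$ in their span. Since $\Sigma\succeq I-P$, we have $|z-Pz|^2\le\mu|z|^2$ on this span. It follows that $\mathcal A(Py,Py')\ge1-\mu\ge1/2$. Writing $Py=T(Y)$ and $Py'=T(Y')$, we obtain
$$
\mathcal A(Y,Y')\ge\frac1{2\|T\|^2}.
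$$

On the other hand, $y_i$ and $y_i'$ are both multiples of $a_i$, so $\det(y_i,y_i')=0$. The vectors $T_i(Y)$ and $T_i(Y')$ are within $\sqrt\mu$ of $y_i$ and $y_i'$, respectively, and all four vectors have norm at most one. Thus
$$
\bigl|\det(T_i(Y),T_i(Y'))\bigr|\le2\sqrt\mu\qquad\text{for every }i.
$$
Applying Lemma 2 and then Lemma 1(ii), we find
$$
2\sqrt\mu\ge\frac{c\,\kappa^r}{h^7|w|^4\|T\|^2}\ge e^{-Cn},
$$
which proves the claim.

By (12), the least eigenvalue of $R$ lies in $[\delta,2]$ and all the others lie in $[e^{-Cn},2]$. Therefore,
$$
d^*_\tau\le C\ln(1/\delta)+(k-1)Cn\le Ckn .\tag{14}
$$

The ratio between the bounds (13) and (14) is at least $ct$. By (11), $(k+L)^{1-\varepsilon}\le Ct^{1-\varepsilon^2}$, which is smaller than $ct$ for large $n$. □

## 5. Lower Bound for Well-Conditioned Covariance Matrices

When $L$ is bounded, Proposition 3 has factor $O(p)$. To show that this is nearly optimal, we use two-prover games.

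A game with alphabet $\{1,\dots,p\}$ has finite question sets $\mathcal U$ and $\mathcal V$. It is described by rational payoffs $C_{uv}(\alpha,\beta)\ge0$, each equal to the probability that the questions $(u,v)$ are asked and the answers $(\alpha,\beta)$ are accepted. Its value is
$$
\operatorname{val}=\max_{(\alpha_u),(\beta_v)}\ \sum_{u,v}C_{uv}(\alpha_u,\beta_v).
$$
We need the following consequence of the main theorem of [13].

**Lemma 3** (Minzer and Zheng)**.** *For every $\varepsilon>0$, there are arbitrarily large constants $p$ for which it is NP-hard to distinguish games with alphabet size $p$ and value at least $1/2$ from those with value at most $p^{-(1-\varepsilon)}$.*

Answers will correspond to coordinate vectors. A canonical vector may also mix coordinates, and this could produce large correlations even in a game of small value. We prevent it by making many copies of each question, with signs that cancel the mixed terms.

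**Proposition 5.** *Fix $\tau\ge0$ and $0<\varepsilon<1$. There are arbitrarily large constants $p$ for which it is NP-hard to approximate $d^*_\tau$ within $p^{1-\varepsilon}$, even when every vector has dimension $p$ and all eigenvalues of $\Gamma$ lie in $[1/2,3/2]$.*

**Proof.** Given a game, choose rational numbers $m_{uv}(\alpha,\beta)\ge0$ such that
$$
C_{uv}(\alpha,\beta)\le m_{uv}(\alpha,\beta)^2\le2C_{uv}(\alpha,\beta).
$$
Let $\operatorname{val}'\in[\operatorname{val},2\operatorname{val}]$ be the value for the payoffs $m_{uv}^2$. Considering uniformly random answers, we see that
$$
\sum_{u,v}\sum_{\alpha,\beta}m_{uv}(\alpha,\beta)^2\le p^2\operatorname{val}' .\tag{15}
$$

Let $q\ge p^8$ be a fixed power of two, and let $\chi:\mathbb F_q\to\{-1,1\}$ be a non-trivial additive character. Choose $p^2$ distinct elements $\xi_{\alpha\beta}\in\mathbb F_q$. We create one $p$-dimensional set for each pair $(u,x)\in\mathcal U\times\mathbb F_q$ and one for each pair $(v,y)\in\mathcal V\times\mathbb F_q$.

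Let $A$ be the symmetric matrix whose block between $(u,x)$ and $(v,y)$ has entries
$$
m_{uv}(\alpha,\beta)\,\chi(\xi_{\alpha\beta}xy),
$$
and whose blocks within each of the two sides are zero. Put $\Sigma=I+\vartheta A$, with rational $\vartheta>0$ such that $\|\vartheta A\|\le1/2$. Then $\Gamma=\Sigma$ has its eigenvalues in $[1/2,3/2]$. By (4) and Proposition 1, $d_\tau(a)$ is within constant factors of $\sum_j(\lambda_j(R)-1)^2=2\vartheta^2\Omega(a)$, where
$$
\Omega(a)=\sum_{u,v}\sum_{x,y}\Bigl(\sum_{\alpha,\beta}m_{uv}(\alpha,\beta)\chi(\xi_{\alpha\beta}xy)\,a_{ux}(\alpha)\,a_{vy}(\beta)\Bigr)^2
$$
and the $a_{ux},a_{vy}$ are unit vectors.

Taking the coordinate vectors of optimal answers gives $\Omega(a)=q^2\operatorname{val}'$. For an upper bound, expand the square. The terms with equal index pairs add up to
$$
q^2\sum_{u,v}\sum_{\alpha,\beta}m_{uv}(\alpha,\beta)^2\pi_u(\alpha)\pi_v(\beta),\qquad \pi_u(\alpha)=\frac1q\sum_xa_{ux}(\alpha)^2,
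$$
with $\pi_v$ defined in the same way. Since $\pi_u$ and $\pi_v$ are probability vectors, this is $q^2$ times the payoff of a randomized strategy. It is therefore at most $q^2\operatorname{val}'$.

For $(\alpha,\beta)\ne(\alpha',\beta')$, the element $\xi=\xi_{\alpha\beta}+\xi_{\alpha'\beta'}$ is non-zero. The matrix $(\chi(\xi xy))_{x,y}$ has orthogonal rows, so its norm is $\sqrt q$. As in Lindsey's lemma, it follows that
$$
\Bigl|\sum_{x,y}\chi(\xi xy)\,a_{ux}(\alpha)a_{ux}(\alpha')\,a_{vy}(\beta)a_{vy}(\beta')\Bigr|\le q^{3/2}.
$$
By the Cauchy–Schwarz inequality and (15), all the mixed terms together contribute at most
$$
q^{3/2}\sum_{u,v}\Bigl(\sum_{\alpha,\beta}m_{uv}(\alpha,\beta)\Bigr)^2\le q^{3/2}p^4\operatorname{val}'\le q^2\operatorname{val}' .
$$

Consequently,
$$
c\,\vartheta^2q^2\operatorname{val}\le d^*_\tau\le C\,\vartheta^2q^2\operatorname{val},
$$
with constants that depend only on $\tau$. Lemma 3, applied with $\varepsilon/2$, gives a gap of at least $cp^{1-\varepsilon/2}$. This exceeds $p^{1-\varepsilon}$ when $p$ is large. □

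**Remark 2.** *The same threshold holds for the sum of squared correlations $\sum_{i<j}R_{ij}^2$. The lower bound is contained in the proof above. For the upper bound, replace $\Gamma$ by $I+\vartheta(\Gamma-I)$ with small $\vartheta>0$. This multiplies the criterion by $\vartheta^2$ and makes it comparable to $d_0$, so Proposition 3 gives expected factor $O(p)$ for every $\Gamma$.*

## 6. Conclusions

The reduction of normal RPCCA to an eigenvalue problem does not extend to an arbitrary number of sets, even approximately, unless P = NP. For bivariate sets and any fixed $\tau\ge0$, the factor $O(\min\{k,L\})$ is attainable in expectation, while the factor $(k+L)^{1-\varepsilon}$ is NP-hard to achieve. For well-conditioned covariance matrices, the corresponding factors are $O(p)$ and, for arbitrarily large constants $p$, $p^{1-\varepsilon}$. These obstacles arise with a known normal distribution, so they are unrelated to density estimation, and no fixed choice of the tuning parameter removes them. They apply in particular to the informational criterion, that is, to the logarithm of Steel's generalized variance.

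The lower bounds are worst-case statements in which the number of sets grows, and they say nothing about fixed $k$. They also show that the factors $p$ and $L$ are needed separately. Whether their product is needed when both are large remains open.

## Abbreviations

| | |
|---|---|
| CCA | Canonical Correlation Analysis |
| MAXVAR, MINVAR | Maximum and minimum variance criteria |
| RP | Rényi's Pseudodistance |
| RPCCA | Rényi's Pseudodistance Canonical Correlation Analysis |
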